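# REGULARITY OF OPTIMAL CONTROLS FOR THE OBSTACLE PROBLEM WITH ARBITRARY CONTACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed optimal control of the obstacle problem for the Laplacian in a smooth bounded domain of $\mathbb R^n$, $n\ge2$. The obstacle is zero, the cost is of tracking type, the data are bounded, and there is no further constraint. Without any assumption on the contact set, we prove that the positive part $u^+$ of every locally optimal control belongs to $H^s$ for all $s<4/3$, and that it is Hölder continuous if $n\le3$. A nonnegative optimal control belongs to $H^s$ for all $s<3/2$. The estimates hold uniformly for global solutions of the relaxed problems in which the complementarity gap is at most $\alpha$. Examples show that $4/3$ is optimal for $n=2$, that $3/2$ is optimal, that Hölder continuity can fail for every $n\ge4$, and that the negative part need not be better than $H^1$.

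**Key Words:** Optimal Control, Obstacle Problem, Regularity, Relaxation, Monotonicity Formula.

**AMS Subject Classification:** 49N60, 49J40, 49K20, 35R35

**1. Introduction.** This paper is concerned with the smoothness of optimal controls for the obstacle problem. Optimality conditions for this problem go back to Mignot [16], Mignot & Puel [17] and Barbu [2]; Neitzel & Wachsmuth [18] treat state constraints. Ordinary Lagrange multipliers may fail to exist (Bergounioux & Mignot [4]). Bergounioux [3] obtained them for a relaxed problem, in which the complementarity gap is at most $\alpha$, and left open the behavior of the optimality system as $\alpha\to0$ [3, Remark 5.3]. Limits of such systems were later studied by Hintermüller & Kopacka [12] and Schiela & Wachsmuth [20], and discretization errors by Meyer & Thoma [15].

In this theory the adjoint state, which is a multiple of the control, is an element of $H^1_0$. It solves a Dirichlet problem outside the contact set, and that set may be extremely irregular. Elliptic estimates therefore give neither more derivatives nor continuity. We know of no previous result that gives either of them for general bounded data. Eliminating the control leads to a fourth order functional of Alt–Caffarelli type (compare Christof & Wachsmuth [7]), but results on such functionals, as in Dipierro, Karakhanyan & Valdinoci [10], concern a constant weight.

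We show that minimality supplies the missing regularity where the control pushes the state away from the obstacle. In the setting of the abstract, the positive part of a locally optimal control lies in the Besov space $B^{4/3}_{2,\infty}$, and it is Hölder continuous if $n\le3$. A nonnegative optimal control lies in $B^{3/2}_{2,\infty}$, which is the regularity of the Dirichlet problem in a Lipschitz domain (Savaré [19]). The bounds are uniform along the relaxation of [3], taken here without its artificial bound on the multiplier. They give strong convergence of the positive parts of the adjoint states as $\alpha\to0$.

The proof lifts the state by a multiple of the positive part of a corrected adjoint state. This releases the small pieces of the contact set, and optimality limits their effect. The use of stability to obtain regularity is familiar for semilinear equations; see Cabré, Figalli, Ros-Oton & Serra [5]. Changes of sign are handled with the formula of Alt, Caffarelli & Friedman [1, 6], as in segregation problems (Conti, Terracini & Verzini [9]). We end with examples. They use small holes, in the spirit of Cioranescu & Murat [8] and Harder & Wachsmuth [11].

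**2. Setting the Problem.** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth bounded domain, $V=H^1_0(\Omega)$ and $A=-\Delta:V\to V'$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$ for the duality, and $w^\pm=\max(\pm w,0)$. Elements of $V$ are extended by zero to $\mathbb R^n$. Nonnegative elements of $V'$ are identified with measures on $\Omega$.

For $F\in V'$, let $y=S(F)\in V$ be the solution of the obstacle problem
$$y\ge0,\qquad Ay-F\ge0,\qquad\langle Ay-F,y\rangle=0 .$$
We recall (see [13]) that $S$ is Lipschitz from $V'$ to $V$, and that $S(F)$ is the least $w\in V$ with $w\ge0$ and $Aw\ge F$. In particular $|S(F+k)-S(F)|\le A^{-1}|k|$ for $k\in L^2$. If $F\in L^2$, then $y\in H^2$ and $Ay-F\le F^-$.

Let $f,z_d\in L^\infty(\Omega)$, $M>0$, and
$$J(y,u)=\tfrac12\|y-z_d\|^2+\tfrac M2\|u\|^2 .$$
A *triple* is an element $(y,u,\xi)\in V\times L^2\times V'$ such that
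$$Ay=f+u+\xi,\qquad y\ge0,\qquad\xi\ge0 .$$
It is *exact* if $\langle\xi,y\rangle=0$, that is, if $y=S(f+u)$. The control problem and its relaxation, for $\alpha>0$, are
$$(\mathcal P)\qquad\min J(y,u)\ \text{ over exact triples},$$
$$(\mathcal P_\alpha)\qquad\min J(y,u)\ \text{ over triples with }\langle\xi,y\rangle\le\alpha .$$

We call *optimal triple* either a local solution of $(\mathcal P)$, optimal among the controls at $L^2$-distance at most $r_0$, or a global solution of some $(\mathcal P_\alpha)$. In the second case we put $r_0=1$. In both cases
$$J(S(f+u+k),u+k)\ge J(y,u)\qquad\text{if }\|k\|\le r_0 .\tag{2.1}$$
Up to Section 5, constants depend only on $\Omega$, $M$, $\|f\|_\infty$, $\|z_d\|_\infty$, $r_0$ and the exponents involved. They do not depend on $\alpha$.

For $0<s<2$, the space $B^s_{p,\infty}$ consists of the $w\in L^p(\mathbb R^n)$ such that
$$\|w(\cdot+h)-2w+w(\cdot-h)\|_{L^p}\le C|h|^s\qquad\text{for all }h .$$

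We need two tools. The first is a form of Kato's inequality.

LEMMA 2.1. *Let $w\in V$, $F\in L^2(\Omega)$ and $0\le\nu\in V'$. Assume that $\langle Aw,v\rangle\le\langle F+\nu,v\rangle$ for all $v\in V$ with $0\le v\le w^+$. Then $Aw^+\le F1_{\{w>0\}}+\nu$. If $\nu=0$, this holds in $\mathcal D'(\mathbb R^n)$.*

*Proof -* Let $0\le\psi\in C_c^\infty(\Omega)$, or $0\le\psi\in C_c^\infty(\mathbb R^n)$ if $\nu=0$. By homogeneity we may test with $v_j=\min(\psi,jw^+)\in V$. We have
$$\langle Aw,v_j\rangle\ge\int_{\{\psi<jw^+\}}\nabla w\cdot\nabla\psi\longrightarrow\int\nabla w^+\cdot\nabla\psi .$$
Moreover $(F,v_j)\to\int_{\{w>0\}}F\psi$ and $\langle\nu,v_j\rangle\le\langle\nu,\psi\rangle$. ■

The second is due to Caffarelli, Jerison & Kenig [6]. Velichkov [21] removed their continuity assumption.

THEOREM 2.1. *Let $w_1,w_2\in H^1(B_1)$ be nonnegative, with $\Delta w_i\ge-1$ and $w_1w_2=0$. Set $I_i(r)=r^{-2}\int_{B_r}|\nabla w_i|^2|x|^{2-n}dx$. Then, for $0<r<1/2$,*
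$$I_1(r)I_2(r)\le C_n\big(1+I_1(1)+I_2(1)\big)^2 .$$

COROLLARY 2.1. *Let $w\in V$ satisfy $Aw^+\le N$ and $Aw^-\le N$ for some $N>0$. Then $\nu^\pm=\Delta w^\pm+N1_\Omega$ are nonnegative measures on $\mathbb R^n$. With $C=C(\Omega,N)$,*
$$\|w\|_V\le C,\qquad|w|\le C\operatorname{dist}(\cdot,\Omega^c),\tag{2.2}$$
$$\min_\pm\nu^\pm(B(x,r))\le Cr^{n-1}\qquad(x\in\mathbb R^n,\ r>0).\tag{2.3}$$
*If $\phi\in C^\infty(\mathbb R^n)$ is positive and superharmonic, then*
$$\int\phi\,d\nu^\pm\le N\int_\Omega\phi .\tag{2.4}$$

*Proof -* The sign of $\nu^\pm$ follows from Lemma 2.1 applied to $w^\pm$. Testing with $w^\pm$ and comparing with $A^{-1}N$ gives (2.2). Relation (2.4) follows from $\int w^\pm\Delta\phi\le0$. In particular the masses are bounded, so we may take $r<1/4$ in (2.3).

Take $x$ as origin. We have $2|\nabla w^\pm|^2\le\Delta\big((w^\pm)^2\big)+2Nw^\pm$. We integrate this against a fixed cutoff times the superharmonic function $(\varepsilon+|x|^2)^{(2-n)/2}$, and let $\varepsilon\to0$. Since $w$ is bounded, this bounds the quantities $I_i(1)$. By Theorem 2.1, $\int_{B_{2r}}|\nabla w^\pm|^2\le Cr^n$ for one of the two signs. For that sign, testing $\nu^\pm$ with a cutoff gives
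$$\nu^\pm(B_r)\le Cr^{-1}\int_{B_{2r}}|\nabla w^\pm|+Cr^n\le Cr^{n-1}.\qquad■$$

**3. Optimality Conditions for $(\mathcal P)$ and $(\mathcal P_\alpha)$.** For an optimal triple we set
$$q=Mu,\qquad g=z_d-y,\qquad\mu=Aq-g .$$
The function $q$ is the adjoint state. We first recall the strong stationarity system.

THEOREM 3.1. ([16, 17]; see also [7]) *Let $(y,u,\xi)$ be a local solution of $(\mathcal P)$, and*
$$\mathcal K=\{v\in V\mid v\ge0\text{ quasi-everywhere on }\{y=0\},\ (\xi,v)=0\}.$$
*Then $q\in V$, $-q\in\mathcal K$, and $\langle\mu,v\rangle\ge0$ for all $v\in\mathcal K$.*

The next statement is the version of [3, Theorem 6.1] without a bound on $\xi$.

THEOREM 3.2. *Problem $(\mathcal P_\alpha)$ has a solution. For every solution, $q\in V$ and there is $\lambda\ge0$ such that*
$$\mu+\lambda\xi\ge0,\quad\langle\mu+\lambda\xi,y\rangle=0,\qquad q\le\lambda y,\quad\langle\xi,\lambda y-q\rangle=0 .\tag{3.1}$$

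*Proof -* A triple is determined by $X=(y,u)$, and its gap is $G(X)=\|\nabla y\|^2-(f+u,y)$. This formula shows that minimizing sequences are bounded in $V\times L^2$ and that $G$ is weakly lower semicontinuous. Existence follows.

The set of triples is convex. It is invariant under $T_s(y,u)=(sy,s(u+f)-f)$ for $s>0$, and $G\circ T_s=s^2G$. Let $X$ be a solution. If $G(X)<\alpha$, put $\lambda=0$. Otherwise $X$ locally minimizes, among all triples, the function $\hat X\mapsto J(T_s\hat X)$ with $s=(\alpha/G(\hat X))^{1/2}$. Its derivative at $X$ is $J'+\lambda G'$, where
$$\lambda=-\frac1{2\alpha}\frac d{ds}J(T_sX)\Big|_{s=1}\ge0 .$$
In both cases every triple $(\hat y,\hat u,\hat\xi)$ satisfies
$$\langle\lambda\xi-g,\hat y-y\rangle+(q,\hat u-u)+\lambda\langle\hat\xi-\xi,y\rangle\ge0 .\tag{3.2}$$

For $k\in L^2$, take $\hat u=u+k$ and $\hat y=S(Ay+k)$. Then $\hat\xi\ge\xi$, so this defines a triple. Since $y=S(Ay)$, both $\|\hat y-y\|_V$ and $\|\hat\xi-\xi\|_{V'}$ are $O(\|k\|_{V'})$. Thus $k\mapsto(q,k)$ is continuous for the norm of $V'$, and $q\in V$.

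Now (3.2) reads
$$\langle\mu+\lambda\xi,\hat y-y\rangle+\langle\hat\xi-\xi,\lambda y-q\rangle\ge0 .$$
It holds for all nonnegative $\hat y\in C_c^\infty(\Omega)$ and $\hat\xi\in L^2$. By density it holds for all nonnegative $\hat y\in V$ and $\hat\xi\in V'$, which gives (3.1). ■

We now collect what the two systems have in common.

PROPOSITION 3.1. *There is a constant $N$ with the following property. For every optimal triple with $q^+\ne0$ we have $|g|\le N$, and there is $\lambda\in(0,+\infty]$ such that:*

*i. $0\le\xi\le N(1+1/\lambda)$, $\xi=0$ a.e. on $\{q<0\}$, and $\xi y=0$ a.e. on $\{q=0\}$;*

*ii. $\langle\mu,v\rangle\ge0$ if $v\in V$ and $0\le v\le q^-$;*

*iii. $\langle\mu+\xi/t,v\rangle\le0$ if $v\in V$, $0\le v\le q^+$, $t>0$ and $t\ge1/\lambda$;*

*iv. $Aq\ge-N(2+\lambda)$ if $\lambda<+\infty$.*

*In particular $Aq^+\le N$ and $Aq^-\le N$.*

*Proof -* For a local solution of $(\mathcal P)$ we take $\lambda=+\infty$. Theorem 3.1 gives $\xi q=0$, so $\xi\le f^-$. If $0\le v\le q^-$, then $v\in\mathcal K$. If $0\le v\le q^+$, then $\pm v\in\mathcal K$. This proves i–iii.

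For a solution of $(\mathcal P_\alpha)$ we take $\lambda$ from (3.1). It is positive because $q^+\ne0$. Since $q^+\le\lambda y$ and $q^-\le\lambda y-q$, relations (3.1) give ii and iii. Lemma 2.1 then gives $Aq^+\le g1_{\{q>0\}}$.

The function $w=y-q^+/\lambda$ is nonnegative and $\langle\xi,w\rangle=0$. Moreover $Aw=\xi+F+\nu$, with $\nu\ge0$ and $F=f+u-g1_{\{q>0\}}/\lambda$. Lemma 2.1 applied to $w$ yields $\xi\le-F1_{\{w=0\}}$, so $\xi\in L^2$. By (3.1), $q=\lambda y\ge0$ on $\{\xi>0\}$. This gives the last two claims of i, and
$$\xi\le f^-+g^+/\lambda .$$

In both cases $Aq^+\le\|z_d\|_\infty$, so $u\le C$. On $\{y>\|z_d\|_\infty\}$ we have $g^+=0$, hence $Ay\le C$. Therefore $y\le C$ and $g$ is bounded. Item iv follows from $\mu\ge-\lambda\xi$. The last assertion follows from ii, iii and Lemma 2.1. ■

**4. Approximation of the Adjoint State.** The measure $\Delta q$ may have a positive singular part on the contact set. We show that a correction of small energy removes it.

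THEOREM 4.1. *There are $t_0,C>0$ with the following property. For every optimal triple with $q^+\ne0$ and every $t\in(0,t_0]$, there is $e\in V$ such that*
$$\Delta(q+e)\le C/t\quad\text{in }\Omega\tag{4.1}$$
*and $\|\nabla e\|^2\le Ct^{1/2}$. If $q\ge0$, the last bound can be replaced by $\|\nabla e\|^2\le Ct$. If $n=3$, then for every $x_0\in\mathbb R^3$ there is also $e\in V$ satisfying (4.1) and*
$$\int_{B(x_0,t^{1/7})}|\nabla e|^2\le Ct^{4/7}.\tag{4.2}$$

The proof occupies the rest of this section. We take $t\le1$. If $t<1/\lambda$, then $e=0$ is suitable by Proposition 3.1 iv. So we assume $t\ge1/\lambda$, which gives $\xi\le2N$.

We use a weight $\phi$ and a radius $R$. For the first two assertions we take $\phi=1$ and $R=1$. For (4.2) we take
$$R=t^{1/7},\qquad\phi(x)=1+(R^2+|x-x_0|^2)^{-1/2}.$$
In both cases $\phi$ is superharmonic, and
$$1\le\phi\le2/R,\qquad|\nabla\phi|\le R^{-2},\qquad\|\Delta\phi\|\le CR^{-2},\qquad\|\phi\|\le C .\tag{4.3}$$

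**4.1. An auxiliary obstacle problem.** Set
$$b=\frac{\xi}{t\phi},\qquad e=S(-\mu-b),\qquad Q=q+e .$$
Then $Q\ge q$, and there is $\pi\in V'$ such that
$$AQ=g-b+\pi,\qquad\pi\ge0,\qquad\langle\pi,e\rangle=0 .\tag{4.4}$$
This gives (4.1). It remains to estimate $e$.

LEMMA 4.1. *We have $AQ^+\le N$, $AQ^-\le N$, and*
$$AQ^+=N-\sigma-\zeta,\qquad b1_{\{Q>0\}}\le\zeta\le b .$$
*Here $0\le\sigma\in V'$, $\int\phi\,d\sigma\le C$, and $\sigma(B(x,r))\le Cr^{n-1}$ for all $x$ and $r$. If $q\ge0$, then $\sigma\le2N$.*

*Proof -* Since $Q^-\le q^-$, the function $b$ vanishes on $\{Q<0\}$. Relation (4.4) and Lemma 2.1 give $AQ^-\le N$.

By Proposition 3.1 iii and Lemma 2.1,
$$\nu:=N-b1_{\{q>0\}}-Aq^+\ge0 .$$
The function $w=Q-q^+$ satisfies $w^+=Q^+-q^+\le e$ and $Aw\le\nu-b1_{\{q\le0\}}+\pi$. Moreover $\langle\pi,v\rangle=0$ when $0\le v\le w^+$. Lemma 2.1 gives $Aw^+\le\nu-b1_{\{q\le0<Q\}}$. This means that
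$$\Sigma:=N-b1_{\{Q>0\}}-AQ^+\ge0 .$$

On the other hand, $AQ^+=AQ+AQ^-$ and (4.4) give
$$\Sigma\le(2N-AQ^-)+b1_{\{Q\le0\}}.$$
Let $\sigma$ be the infimum of the measures $\Sigma$ and $2N-AQ^-$. Then $0\le\Sigma-\sigma\le b1_{\{Q\le0\}}$, and we put $\zeta=b1_{\{Q>0\}}+\Sigma-\sigma$.

In $\Omega$ we have $\sigma\le\Delta Q^\pm+2N$ for both signs. The bounds on $\sigma$ thus follow from (2.3) and (2.4). If $q\ge0$, then $Q^-=0$ and $\sigma\le2N$. ■

**4.2. A competing control.** The measure $\sigma$ cannot be used as a control, so we smooth it. Let
$$\ell=(t/R)^{1/2},\qquad\sigma_\ell=(I+\ell^2A)^{-1}\sigma\ge0 .$$
The Dirichlet heat kernel is dominated by the Gaussian kernel $p_\tau$, and Lemma 4.1 gives $p_\tau*\sigma\le C\tau^{-1/2}$. Hence
$$\sigma_\ell\le\int_0^\infty\exp(-s)\,p_{s\ell^2}*\sigma\,ds\le C/\ell .$$
Since $\phi$ is superharmonic, $(I+\ell^2A)^{-1}\phi\le\phi$. Therefore $\int\phi\sigma_\ell\le\int\phi\,d\sigma\le C$.

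Put $z=\ell^2\sigma_\ell$ and $W=Q^++z$. Then $0\le z\le C\ell$, $Az=\sigma-\sigma_\ell$, and $\|\nabla z\|^2\le\langle\sigma,z\rangle\le C$. With (2.2), $W$ is bounded in $V\cap L^\infty$. Moreover
$$A(\phi W)=h-\phi\zeta,\qquad h=\phi(N-\sigma_\ell)-2\nabla\phi\cdot\nabla W-W\Delta\phi .\tag{4.5}$$
By (4.3),
$$\|h\|^2\le C\big(R^{-4}+(R\ell)^{-1}\big).\tag{4.6}$$
We fix $t_0$ so small that $t\|h\|\le r_0$ for both choices of $R$.

LEMMA 4.2. *Let $\hat y=S(f+u+th)$ and $\tilde y=y+t\phi W$. Then $\tilde y-Ct\ell\phi\le\hat y\le\tilde y$.*

*Proof -* We have $\tilde y\ge0$ and $A\tilde y=f+u+th+\tilde\xi$, where $\tilde\xi=t\phi(b-\zeta)\ge0$. This gives $\hat y\le\tilde y$.

Where $\tilde\xi>0$, we have $\xi>0$ and $q\le Q\le0$. There $y=0$ by Proposition 3.1 i, so $\tilde y=t\phi z\le Ct\ell\phi$. Thus $v=(\tilde y-\hat y-Ct\ell\phi)^+\in V$ vanishes on $\{\tilde\xi>0\}$. As $\phi$ is superharmonic, $\|\nabla v\|^2\le(\tilde\xi,v)=0$. ■

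*Proof of Theorem 4.1 -* By (2.1),
$$0\le\tfrac12\|\hat y-y\|^2+\tfrac M2t^2\|h\|^2-(g,\hat y-y)+t(q,h).$$
Lemma 4.2 gives $\|\hat y-y\|\le Ct$ and $-(g,\hat y-y)\le-t(g,\phi W)+Ct\ell$. By (4.5) and $0\le t\phi\zeta\le\xi$,
$$t(q,h)\le t\langle Aq,\phi W\rangle+(\xi,q^+).$$
Consequently
$$0\le t\langle\mu,\phi W\rangle+(\xi,q^+)+C\big(t^2+t^2\|h\|^2+t\ell\big).\tag{4.7}$$

We write $W=q^+-(q^--Q^-)+z+e$ and treat the four terms in turn. Items ii and iii of Proposition 3.1 are homogeneous in $v$, so they apply with the bounded factor $\phi$.

- By iii, $t\langle\mu,\phi q^+\rangle\le-(\xi,\phi q^+)\le-(\xi,q^+)$.
- By ii, $-\langle\mu,\phi(q^--Q^-)\rangle\le0$.
- Since $\mu\le2N-Aq^-$, relation (2.4) gives $\langle\mu,\phi z\rangle\le C\ell$.
- Since $\mu=-Ae-b+\pi$ and $\langle\pi,\phi e\rangle=0$,
$$\langle\mu,\phi e\rangle\le-\int\phi|\nabla e|^2+\frac12\int e^2\Delta\phi\le-\int\phi|\nabla e|^2 .$$

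We insert these bounds and (4.6) into (4.7), and obtain
$$\int\phi|\nabla e|^2\le C\big(tR^{-4}+(t/R)^{1/2}\big).$$
For $\phi=R=1$ this is the first assertion. For the second weight we have $\phi\ge1/(2R)$ on $B(x_0,R)$, and (4.2) follows.

If $q\ge0$, then $\sigma$ is bounded and needs no smoothing. We take $\phi=1$, $z=0$ and $h=N-\sigma$. The same computation, now with $\hat y=\tilde y$, gives $\|\nabla e\|^2\le Ct$. ■

**5. Regularity of the Optimal Controls.** We can now prove the main result.

THEOREM 5.1. *Let $f,z_d\in L^\infty(\Omega)$. Let $u$ be a locally optimal control of $(\mathcal P)$, or a globally optimal control of $(\mathcal P_\alpha)$.*

*i. For $1<p<5/2$ and $s=\frac23+\frac4{3p}$, we have $u^+\in B^s_{p,\infty}$. In particular $u^+\in H^s(\mathbb R^n)$ for every $s<4/3$.*

*ii. If $n=2$, then $u^+\in C^{0,2/5}(\overline\Omega)$. If $n=3$, then $u^+\in C^{0,1/18}(\overline\Omega)$.*

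*iii. If $u\ge0$, then $u\in B^{1+1/p}_{p,\infty}$ for $1<p<3$. In particular $u\in H^s(\mathbb R^n)$ for every $s<3/2$. If also $n\le3$, then $u\in C^{0,(4-n)/3}(\overline\Omega)$.*

*The corresponding norms are bounded in terms of $\Omega$, $M$, $\|f\|_\infty$, $\|z_d\|_\infty$, $r_0$ and the exponents only.*

*Proof -* We may assume $q^+\ne0$. Let $\omega\ge0$ be a mollifier supported in $B_1$ and positive on $\overline B_{1/2}$, and let $\omega_r=r^{-n}\omega(\cdot/r)$.

We use the following standard criterion. Let $0<\beta<2$ and $1\le p\le\infty$. If $w\in L^p$ and $\|\Delta w*\omega_r\|_{L^p}\le Cr^{-\beta}$ for small $r$, then $w\in B^{2-\beta}_{p,\infty}$. Indeed, $\hat\omega$ does not vanish near the origin. So the Littlewood–Paley block of $w$ at frequency $c/r$ is the convolution of $\Delta w*\omega_r$ with a kernel of $L^1$-norm $Cr^2$.

• *A pointwise bound.* For $r\le t_0$, set
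$$a_r^\pm=(\Delta q^\pm+N1_\Omega)*\omega_r\ge0,\qquad a_r=a_r^+ .$$
Corollary 2.1 gives
$$\|a_r\|_{L^1}\le C,\qquad a_r\le Cr^{-2},\qquad\min(a_r^+,a_r^-)\le C/r .$$
By (2.2), $a_r\le C/r$ at points within distance $r$ of $\Omega^c$. At the other points, (4.1) gives
$$a_r^+-a_r^-=\Delta q*\omega_r\le C/t+|\Delta e*\omega_r| .$$
Hence, on all of $\mathbb R^n$,
$$a_r\le C_0(1/r+1/t)+|\Delta e*\omega_r| .$$
For $\tau\ge4C_0/r$ we choose $t=4C_0/\tau\le t_0$. Then
$$\{a_r\ge\tau\}\subset\{|\Delta e*\omega_r|\ge\tau/2\}.\tag{5.1}$$

• *Besov estimates.* Let $\theta=1/2$ in general, and $\theta=1$ if $q\ge0$. By Theorem 4.1,
$$\int|\Delta e*\omega_r|^2\le Cr^{-2}\|\nabla e\|^2\le Cr^{-2}\tau^{-\theta}.$$
Thus $|\{a_r\ge\tau\}|\le Cr^{-2}\tau^{-2-\theta}$ for $\tau\ge4C_0/r$. We use this bound above $\tau_*=4C_0r^{-2/(1+\theta)}$, and the bound $C/\tau$ below $\tau_*$. For $1<p<2+\theta$ we obtain $\int a_r^p\le C\tau_*^{p-1}$. The criterion applies with
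$$\beta=\frac2{1+\theta}\Big(1-\frac1p\Big).$$
This proves i and the Besov estimate in iii.

• *Hölder estimates.* Let $n\le3$ and fix $x_0$. As the mollified measure is nonnegative, $a_r\ge\tau:=c\,a_{r/4}(x_0)$ on $B(x_0,r/4)$. If $\tau\ge4C_0/r$, then (5.1) gives
$$\tau^2r^n\le Cr^{-2}\int_{B(x_0,2r)}|\nabla e|^2\le Cr^{-2}\tau^{-\theta}.$$
For $n=3$ we may take $\theta=4/7$ here, by (4.2). Indeed $\tau\le Cr^{-2}$, so $2r\le t^{1/7}$ for small $r$.

In all cases $\|a_r\|_\infty\le Cr^{-(n+2)/(2+\theta)}$. The criterion with $p=\infty$ gives the Hölder exponent $2-(n+2)/(2+\theta)$. Its values are $2/5$, $1/18$ and $(4-n)/3$ in the three cases of the statement. ■

REMARK 5.1. The sign condition in iii can follow from the data. Suppose that $f\le0$, that $z_d$ is a positive constant, and that $M\ge\|A^{-2}1\|_\infty$. For a local solution of $(\mathcal P)$ we have $q^+\le z_dA^{-1}1$. Hence $y\le A^{-1}u^+\le z_d$, that is, $g\ge0$. Theorem 3.1 and Lemma 2.1 then give $Aq^-\le0$, so $u\ge0$.

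We now return to the limit $\alpha\to0$.

COROLLARY 5.1. *Let $(y_\alpha,u_\alpha,\xi_\alpha)$ solve $(\mathcal P_\alpha)$. Every sequence $\alpha\to0$ has a subsequence along which $(y_\alpha,q_\alpha,\mu_\alpha)$ converges weakly in $V\times V\times V'$. The limit $(y,q,\mu)$ corresponds to a global solution of $(\mathcal P)$ and satisfies the system of Theorem 3.1. Moreover $q_\alpha^+\to q^+$ strongly in $H^s$ for every $s<4/3$, and uniformly if $n\le3$.*

*Proof -* We have $J(y_\alpha,u_\alpha)\le J(0,-f)$. The gap constraint then bounds $y_\alpha$ in $V$. Relations (3.1) give $\langle\mu_\alpha,q_\alpha\rangle\le0$, which bounds $q_\alpha$ in $V$. By lower semicontinuity, a weak limit is an exact triple of cost at most $\inf(\mathcal P)$. So it is a solution, and Theorem 3.1 applies. The strong convergence follows from Theorem 5.1 and compact embeddings. ■

**6. Examples.** We show that the exponents $4/3$ (for $n=2$) and $3/2$, the condition $n\le3$, and the restriction to $u^+$ cannot be improved. The domain $\Omega$ and the weight $M$ are arbitrary.

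**6.1. Construction of global solutions.** Let $D\subset\Omega$ be a closed ball or annulus. A *block* on $D$, with constant $C_D\ge1$, consists of functions $\bar y\in W^{2,\infty}$, $\bar\xi$, $\bar q$, $\bar g$ supported in $D$, with the following properties.

- We have $\bar y\ge0$, $\bar\xi\ge0$ and $\bar y\bar\xi=0$.
- The functions $\bar y$, $A\bar y$, $\bar\xi$, $\bar q$, $\bar g$ are bounded by $C_D$.
- Let $(Y,U,\Xi)$ and $(y,u,\xi)$ be exact triples for the same $f$, with $(Y,\Xi)=(\bar y,\bar\xi)$ on $D$. Then $v=y-Y$ and $k=u-U$ satisfy
$$(\bar g,v)-(\bar q,k)\le C_D\|k\|^2 .\tag{6.1}$$

LEMMA 6.1. *Let blocks with constants $C_i$ be given on disjoint sets $D_i$, $i\ge1$. Then there are $f,z_d\in L^\infty$ for which $U=\sum_i2^{-i-2}C_i^{-2}\bar q_i$ is the unique optimal control of $(\mathcal P)$.*

*Proof -* Put $\varepsilon_i=2^{-i-2}C_i^{-2}$, and
$$Y=\sum_i\bar y_i/C_i,\qquad\Xi=\sum_i\bar\xi_i/C_i,\qquad f=AY-U-\Xi,\qquad z_d=Y+M\sum_i\varepsilon_i\bar g_i .$$
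The data are bounded and $(Y,U,\Xi)$ is exact. Let $(y,u,\xi)$ be another exact triple. We multiply both triples and $f$ by $C_i$ and apply (6.1). This gives $(\bar g_i,v)-(\bar q_i,k)\le C_i^2\|k\|^2$. Hence
$$J(y,u)-J(Y,U)\ge\tfrac M2\|k\|^2-M\sum_i\varepsilon_i\big[(\bar g_i,v)-(\bar q_i,k)\big]\ge\tfrac M4\|k\|^2 .\qquad■$$

In our blocks, $\bar q\in V$, $\bar q\bar\xi=0$, and $A\bar q=\bar g+\bar\mu$ with a measure $\bar\mu$ carried by $\{\bar y=0\}$. On $D$ we have
$$-\Delta v=k+\eta,\qquad\eta=\xi-\bar\xi,\qquad\eta v=-\xi\bar y-\bar\xi y\le0 .\tag{6.2}$$
Therefore (6.1) takes the form
$$(\bar q,\xi)-\langle\bar\mu,y\rangle\le C_D\|k\|^2 .\tag{6.3}$$
We recall that $\|v\|_V\le C\|k\|$ and $|v|\le A^{-1}|k|$. The next lemma controls the motion of a spherical free boundary. The balls in it are concentric, and $r$ is the distance to their center.

LEMMA 6.2. *Let $R\ge3\rho$ and $B_{2R}\subset D$. Suppose that in $B_R$ we have $\bar\xi=1_{B_\rho}$ and $\bar y\ge((r-\rho)^+)^2$, with equality in $B_{3\rho}$. Then*
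$$\rho\int_{\partial B_\rho}y+\rho\int_{B_R}(r-\rho)^+\xi\le C_n\int_{B_{2R}}\big(R^{-2}v^2+R^2k^2\big).$$

*Proof -* Call $I$ the integral on the right. Testing (6.2) with $v$ times the square of a cutoff gives
$$\int_{B_R}\big(|\nabla v|^2+\xi\bar y+\bar\xi y\big)\le CI .$$
This handles the region $r\ge2\rho$, where $\rho(r-\rho)\le\bar y$.

Take the center as origin. Let $X(x)=\chi(x)x$, where $\chi\ge0$ equals $1$ on $B_{2\rho}$, is supported in $B_{3\rho}$, and satisfies $|\nabla\chi|\le C/\rho$. Rellich's identity gives
$$\int\Delta v\,X\cdot\nabla v=\int\Big(\tfrac12|\nabla v|^2\operatorname{div}X-\nabla v\cdot DX\,\nabla v\Big)\le CI .$$
We have $\xi\nabla y=0$ and $\bar\xi\nabla\bar y=0$ a.e. Hence, by (6.2),
$$\int\xi\,X\cdot\nabla\bar y+\int_{B_\rho}x\cdot\nabla y=\int(\Delta v+k)\,X\cdot\nabla v\le CI .$$
The first term is at least $2\rho\int_{B_{2\rho}}(r-\rho)^+\xi$. The second equals $\rho\int_{\partial B_\rho}y-n\int_{B_\rho}y$, and $\int_{B_\rho}y\le CI$. ■

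**6.2. Nonnegative controls.**

THEOREM 6.1. *In each of the following cases there are bounded data for which $(\mathcal P)$ has a unique optimal control $u$, which is nonnegative and has the stated property.*

*i. $n\ge2$: $u\notin B^s_{p,\infty}$ whenever $1<p<\infty$ and $1+1/p<s<2$.*

*ii. $n\ge4$: $u$ is not Hölder continuous with any exponent.*

*Proof -* Let $D$ be a ball. Fix a smooth cutoff $0\le\chi\le1$, supported in its interior and equal to $1$ near its center. For small $\rho$, let $\bar\xi=1_{B_\rho}$. Let $\bar y$ be $((r-\rho)^+)^2$ times a fixed cutoff equal to $1$ near $\operatorname{supp}\chi$.

For i, fix $\rho$. Let $\bar q$ be $(r-\rho)^+$ times a nonnegative cutoff supported in $B_{3\rho}$ and equal to $1$ on $B_{2\rho}$. Then $-\bar\mu$ is the surface measure of $\partial B_\rho$, and Lemma 6.2 gives (6.3). We apply Lemma 6.1 to this single block. The gradient of the optimal control jumps across a sphere, which proves i.

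For ii, fix $\gamma\in(0,1]$ and let
$$\bar q=\rho^\gamma\chi\,\big(1-(\rho/r)^{n-2}\big)^+ .$$
Then $-\bar\mu$ has density $(n-2)\rho^{\gamma-1}$ on $\partial B_\rho$, and $\bar q\le(n-2)\rho^{\gamma-1}(r-\rho)^+$. We use Lemma 6.2 with $R=3\rho$ for the part of (6.3) in $B_{3\rho}$.

On $E=\{\xi>0\}\cap\operatorname{supp}\chi\setminus B_{3\rho}$ we have $|v|=\bar y\ge r^2/4$ and $\xi=\Delta\bar y-k\le2n+|k|$. Hence $\int_E\xi\le C\int_Ev^2r^{-4}+\|k\|^2$. Altogether
$$(\bar q,\xi)-\langle\bar\mu,y\rangle\le C\rho^\gamma\Big(\int\frac{v^2}{(r+\rho)^4}+\|k\|^2\Big)\le C\int\frac{(A^{-1}|k|)^2}{r^{4-\gamma}}+C\|k\|^2 .$$
For $n\ge4$, the weight $r^{\gamma-4}$ belongs to $L^m(\Omega)$ for some $m>n/4$. The Hölder and Sobolev inequalities therefore bound the right side by $C_\gamma\|k\|^2$. We have obtained a block whose constant does not depend on $\rho$.

Take disjoint balls $D_i$ and $\gamma_i=1/i$. The control of Lemma 6.1 oscillates by at least $c_i\rho_i^{1/i}$ on a ball of radius $2\rho_i$, with $c_i>0$ independent of $\rho_i$. It suffices to choose $\rho_i\to0$ with $\rho_i^{1/i}\le c_i$. ■

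**6.3. The exponent $4/3$.** We place a row of very small contact discs close to a line where the adjoint state changes sign. A strip on the negative side makes it costly to disturb them.

THEOREM 6.2. *Let $n=2$. There are bounded data for which $(\mathcal P)$ has a unique optimal control $u$, and $u^+\notin B^s_{p,\infty}$ whenever $1<p\le\infty$ and $\frac23+\frac4{3p}<s<2$. In particular $u^+\notin H^s$ for $s>4/3$.*

*Proof -* Let $D\subset\Omega$ be an annulus that is the image of the cylinder $[-1,1]\times(\mathbb R/2\pi\mathbb Z)$ under a conformal map $x\mapsto z_0+a\exp(x)$, where $x=x_1+\mathrm ix_2$. We work on the cylinder. States and adjoint states are composed with this map. Right-hand sides and multipliers are also multiplied by its Jacobian. This preserves (6.2) and the left side of (6.3).

Let $K$ be the original norm $\|k\|$. On the cylinder, $\|k\|_{L^2}+\|v\|_{H^1}\le CK$. The parameter $\delta\in(0,1/8)$ will be fixed later, and $1/\ell$ is an integer, large depending on $\delta$. Unless stated otherwise, constants depend on $D$ and $\Omega$, but not on $\delta$ or $\ell$. Set
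$$\rho=\ell^{3/2},\qquad L=\log(\ell/\rho),\qquad d=x_1+3\ell,\qquad c_j=2\pi\mathrm ij\ell\quad(1\le j\le1/\ell).$$
Let $O_j\subset B_j\subset D_j$ be the discs of center $c_j$ and radii $\rho$, $2\delta\ell$ and $\ell$. On $D_j$ we write $r=|x-c_j|$.

We use two cutoffs in the variable $x_1$, with values in $[0,1]$. The first, $\chi$, equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. The second, $\chi_1$, equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$.

• *The state.* Let $\bar\xi=\sum_j1_{O_j}$. Outside the discs $B_j$, let $\bar y=\chi_1(d^+)^2$. For $r\le\delta\ell$, let $\bar y=((r-\rho)^+)^2$. For $\delta\ell\le r\le2\delta\ell$, take a smooth convex combination of the two. Then $|D^2\bar y|\le C_\delta$, and $\bar y\ge((r-\rho)^+)^2$ on $D_j$.

• *The adjoint state.* Let $\mu_0=\ell^{-1}1_{\{-13\ell<x_1<-3\ell\}}$. Let $\vartheta(x_1)$ solve $-\vartheta''=\mu_0$, with $\vartheta=x_1+\ell$ for $x_1\ge-3\ell$. Put
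$$q_0=\vartheta+\frac\ell L\log|\exp(x/\ell)-1| .$$
On $D_j$ we have $q_0=\frac\ell L\log(r/\rho)+H$, where $H$ is harmonic, $H(c_j)=0$ and $|\nabla H|\le2$.

Let $x^*$ be the inverse of $x$ in the circle $\partial O_j$. Let $\kappa$ be a cutoff equal to $1$ on $[0,\frac12]$ and to $0$ near $1$. We define
$$\bar q=0\ \text{ in }O_j,\qquad\bar q=q_0-\kappa(r/\ell)H(x^*)\ \text{ in }D_j\setminus O_j,\qquad\bar q=\chi q_0\ \text{ elsewhere.}$$
The function $H(x^*)$ is harmonic. It is bounded by $2\rho^2/r$, and its gradient by $2\rho^2/r^2$. So the Laplacian of the correction is $O(\rho^2/\ell^3)=O(1)$. Moreover
$$\Big|\bar q-\frac\ell L\log\frac r\rho\Big|\le4(r-\rho)\qquad(\rho\le r\le\ell/2).\tag{6.4}$$
Consequently $-\Delta\bar q=\bar g+\bar\mu$, with $|\bar g|\le C$ and $\bar\mu=\mu_0-\sum_j\sigma_j$. Here $\sigma_j$ is carried by $\partial O_j$, with density between $0$ and $2\ell/(L\rho)$. We also have
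$$\bar q\le-\chi\ell/2\ \text{ for }x_1\le-2\ell,\qquad\bar q\le Cd\ \text{ for }x_1\ge-2\ell,\qquad\bar q\le\frac{2\ell}{L\rho}(r-\rho)^+\ \text{ in }B_j .$$

To prove (6.3), we set
$$m_0=\int_{\{x_1<-2\ell\}}\chi\xi,\qquad E=\{\xi>0,\ -2\ell\le x_1\le\tfrac12\}\setminus\bigcup_jB_j,\qquad P_j=\int y\,d\sigma_j+\int_{B_j}\bar q\xi .$$
Then
$$(\bar q,\xi)-\langle\bar\mu,y\rangle\le-\frac\ell2m_0-(\mu_0,y)+C\int_Ed\,\xi+\sum_jP_j .\tag{6.5}$$

• *Contact away from the discs.* By (6.2) and Kato's inequality, $-\Delta v^-\le|k|$. Also $v^-=0$ where $d\le0$. Hence $\chi_1v^-\le Z$ on $\{-3\ell<x_1<1\}$, where $Z$ solves a homogeneous Dirichlet problem there and $\|D^2Z\|_{L^2}\le CK$.

Let $\varsigma(x_2)=\int|\partial_{11}Z|\,dx_1$. By Rolle's theorem, $Z\le d\,\varsigma$. On $E$ we have $v=-d^2$ and $\xi=2-k$, so $d\le\varsigma$ there. It follows that $\int_Ed\le\frac12\int\varsigma^2\le CK^2$. Since $d$ is bounded, the Cauchy–Schwarz inequality gives
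$$\int_Ed\,\xi\le CK^2 .\tag{6.6}$$

• *Local estimates.* For $j\ge1$, put
$$a_j=\ell^{-2}\|v\|_{L^1(D_j)}+\ell\|k\|_{L^2(D_j)},\qquad m_j=\int_{B_j}|\eta| .$$
We have $\eta v\le0$, and $|\eta|=|k|$ a.e. on $\{v=0\}$. So Kato's inequality gives $\Delta|v|\ge|\eta|-|k|$.

Let $\Gamma\ge0$ be the function supported in $\overline B(0,\frac12)$ such that $-\Delta\Gamma$ is the Dirac mass at $0$ minus the uniform probability on that disc. Convolution with $\Gamma(\cdot/\ell)$ gives
$$|v|+\Gamma(\cdot/\ell)*|\eta|\le Ca_j\qquad\text{on }B(c_j,\ell/2).$$
Let $\Lambda=\inf_{|x|\le2\delta}\Gamma$, which tends to $+\infty$ as $\delta\to0$. We obtain
$$\sup_{B(c_j,\ell/2)}|v|\le Ca_j,\qquad m_j\le Ca_j/\Lambda .\tag{6.7}$$
We may assume $L\ge\Lambda$. Then
$$P_j\le C\ell a_j/\Lambda\qquad\text{and}\qquad P_j\le C\ell\rho^{-2}a_j^2=C\ell^{-2}a_j^2 .\tag{6.8}$$
The first bound follows from (6.7), because $y=v$ on $\partial O_j$ and $\xi=\eta$ outside the discs $O_j$. The second follows from (6.7) and Lemma 6.2 with $R=\ell/4$.

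• *Extrapolation from the strip.* Let $T$ be the third backward difference, with step $4\ell$ in $x_1$, of the fundamental solution of $-\Delta$ in $\mathbb R^2$. Then $T=T_1(\cdot/\ell)$, where $T_1$ is locally integrable and $O(|x|^{-3})$ at infinity. In particular $\|T\|_{L^1}=C\ell^2$.

We have $-\Delta(\chi v)=\chi\eta+k_1$ with $\|k_1\|_{L^2}\le CK$. We regard these functions as periodic on $\mathbb R^2$. By the Fourier transform, the third difference of $\chi v$ equals $T*(\chi\eta+k_1)$.

For $x\in D_j$, the points $x-4\ell$, $x-8\ell$ and $x-12\ell$ lie in the support of $\mu_0$, where $v=y$. Hence
$$|v(x)|\le3\sum_{m=1}^3y(x-4m\ell)+\big(|T|*|\chi\eta|\big)(x)+\big(|T|*|k_1|\big)(x).$$
Since $d\ge\ell$ on $E$, relation (6.6) shows that the mass of $|\chi\eta|$ outside the discs $B_j$ is at most $m_0+CK^2/\ell$. We integrate over $D_j$ and use Young's inequality in $L^1$ and in $L^2$. With $|j-j'|$ the cyclic distance, we get
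$$a_j\le a_j'+a_j''+C\sum_{j'\ge1}(1+|j-j'|)^{-3}m_{j'} .$$
Here $a_j'$ comes from $y$ and from the mass outside the discs, and $a_j''$ comes from $k$ and $k_1$. They satisfy
$$\ell\sum_ja_j'\le C\mathcal G,\qquad\sum_j(a_j'')^2\le C\ell^2K^2,\qquad\mathcal G:=(\mu_0,y)+\ell m_0+K^2 .\tag{6.9}$$

By (6.7), the last sum in the bound for $a_j$ is at most a positive operator applied to $(a_j)$. This operator has norm at most $C/\Lambda$ on both summable and square summable sequences. For small $\delta$ we remove it by a Neumann series. Thus $a_j\le a_j'+a_j''$, with new nonnegative sequences that still satisfy (6.9).

We use the first bound of (6.8) when $a_j'\ge a_j''$, and the second otherwise. This gives
$$\sum_jP_j\le C\mathcal G/\Lambda+CK^2 .$$
We now fix $\delta$ so that $C/\Lambda\le1/2$. Then (6.5) and (6.6) give (6.3). We have constructed a block on $D$ whose constant does not depend on $\ell$.

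• *Loss of regularity.* By (6.4), $\bar q\ge\ell/(2L)$ for $2\rho\le r\le6\rho$, while $\bar q=0$ on $O_j$. The discs $O_j$ have total area $\pi\rho^2/\ell=\pi\rho^{4/3}$.

We apply Lemma 6.1 to blocks on infinitely many disjoint annuli. In the original variables, take a vector $h_i$ of length $4a\rho_i$, where $a$ is the scale of the $i$-th annulus. Integrating over the images of the discs $O_j$ of that annulus gives
$$\|u^+(\cdot+h_i)-2u^++u^+(\cdot-h_i)\|_{L^p}\ge\gamma_i\,L_i^{-1}\rho_i^{\frac23+\frac4{3p}} .$$
Here $\gamma_i>0$ does not depend on $p$ or $\ell_i$. We choose $\ell_i$ so small that $L_i\ge i+1/\gamma_i$. Since $L_i=\frac13\log(1/\rho_i)$, the right side is not $O(|h_i|^s)$ for any $s>\frac23+\frac4{3p}$. ■

**6.4. The negative part.**

PROPOSITION 6.1. *For every $n\ge2$ there are bounded data for which the unique optimal control is nonpositive, has no continuous representative, and belongs to no $H^s(\Omega)$ with $s>1$.*

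*Proof -* We use two classical facts of potential theory [14]. There are compactly supported positive measures with bounded discontinuous Green potential. There are also compact sets of Hausdorff dimension $n-2$ and positive capacity, and their equilibrium measures have bounded potential.

Let $\nu$ be the sum of one measure of each kind, multiplied by a constant so small that $w=A^{-1}(1-\nu)\ge0$. Potentials are lower semicontinuous, so the sum of the two potentials is still discontinuous.

Suppose that $w\in H^s$ with $1<s<2$. Then $\nu\in H^{s-2}$, so $\nu$ has finite Riesz energy of order $n+2s-4>n-2$. This is impossible, since $\nu$ charges a set of dimension $n-2$.

Take $z_d=-1$, $U=-w/M$ and $f=-U$. Every exact triple satisfies
$$J(y,u)-J(0,U)=\tfrac12\|y\|^2+\tfrac M2\|u-U\|^2+\langle\nu,y\rangle+(w,\xi).$$
All the terms on the right are nonnegative, so $U$ is the unique optimal control. ■

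**7. Conclusion.** For bounded data, the two parts of an optimal control behave differently. The part that presses the state against the obstacle may be no better than $H^1$. The part that lifts it lies in $H^s$ for all $s<4/3$, whatever the contact set, and its Hölder continuity is guaranteed exactly when $n\le3$. The relaxed problems obey the same estimates uniformly in $\alpha$.

We have proved the optimality of $4/3$ only in the plane. We do not claim that the Hölder exponents of Theorem 5.1 are optimal: for $n=2$, Theorems 5.1 and 6.2 place the best general exponent between $2/5$ and $2/3$. Control and state constraints are not covered, because the competing control of Section 4 need not respect them.
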